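\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}

\title{Reconstruction of training samples from masked loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss function of a ReLU network reveals the training inputs through its nonsmooth points. A natural defense is to add a secret random function, which we call a mask. We show that the success of this defense depends on the dimension of the data, and that the critical dimension is three. Any measurable mask, however large or rough, can protect only a set of input directions of zero three-dimensional Hausdorff measure. Every other training sample, with its label, appears exactly in a countable list determined by the masked loss. Conversely, for data of box dimension below three, a Gaussian mask makes the whole loss function differentially private. For gradients the critical dimension is one. When $M$ samples have dimension $s>3$ and the mask has size $\sigma$, a polynomial-time algorithm recovers each sample with high probability, to any precision, in a list of length $O(M+\sigma^{2s/(s-3)})$. This length is optimal. Finally, if the perturbation may depend on the data, the least error compatible with privacy is $M^{1/2-3/(2s)}$ up to a logarithmic factor. All results hold at every depth.
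\end{abstract}

\section{Introduction}
Deep networks are trained on medical records, messages and photographs, and the holder of such data is often asked to evaluate the loss at weights chosen by someone else. Sannai [22] observed that this is dangerous for ReLU networks. The loss has a kink along a hyperplane orthogonal to each input, so it determines the inputs up to scaling. He noted that adding a smooth function does not help, and concluded that loss values must be concealed. This paper asks whether they can be concealed by noise.

A one-variable example suggests that they can. Let $B$ be a Brownian motion on $[0,1]$ and consider
\[ h(t)=\max(0,t-t_0)+B(t). \]
By the Cameron--Martin theorem, the laws of $h$ for different $t_0$ have the same null sets. Hence even the whole graph of $h$ does not determine $t_0$.

In several variables a kink is an entire hyperplane, and the attacker can average along it. At frequency $T$, the kink carries energy about $T^{-3}$, concentrated in a thin tube around the direction of the input. Directions much more than $1/T$ apart have disjoint tubes. A mask of finite energy can therefore spoil only $o(T^3)$ tubes, while data of dimension $s$ occupy $T^s$ of them. This count is the source of the number three. We turn it into exact reconstruction under an arbitrary measurable mask (Theorem \ref{persist}), show that it is sharp (Section 2.3), and give an efficient algorithm (Section 2.5).

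\subsection{Related work}
Leakage problem:
The closest work is [22], which assumes the exact loss up to a smooth term and gives a finite algorithm without a time bound. Aggarwal et al.\ [1] recover labels from loss values with bounded noise, for prediction vectors chosen by the attacker. Other attacks start from trained weights [11], and [4] finds a dimension-dependent transition for reconstruction under a given privacy budget. Liu [13] learns sums of ridge functions from slightly noisy queries by searching in Fourier space. Here the noise may be far larger than the loss itself, so the output has to be a list, as in Goldreich and Levin [10].

Private release of functions:
Adding a random function is a standard way to protect a function or a training objective [12, 19, 24]. These constructions rely on smoothness. A given Gaussian mask fails when the differences to be hidden leave its Cameron--Martin space [16]. For finitely many queries, the cost of data-independent noise is governed by factorization norms [8], and lower bounds for general mechanisms come from reconstruction attacks and discrepancy [6, 17]. These results concern the failure of privacy or the recovery of bits on a known finite universe. Our main theorem recovers unknown real-valued samples exactly, and the attacker needs neither the law of the mask nor that of the data.

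Fourier analysis:
Our detectors are localized ridgelet coefficients [5]. The tube count is the argument behind the exceptional-set estimates for projections of Falconer [9] and Peres and Schlag [20]. The exponent $1/2-3/(2s)$ is known from the approximation of zonoids [3, 14]. From [14] we take the idea that only cells crossed by a kink contribute error. We also use noise on multiscale coefficients [23] and the projection mechanism [18], applied scale by scale as in [2].

\subsection{Contribution}
We use the setting of [22]. The network has $L\ge3$ layers of widths $d_1,\dots,d_L$, where $d=d_1\ge2$ and $d_2\ge2$. It computes
\[ F_w(x)=W_{L-1}\big(\cdots(W_2(W_1x)_+)_+\cdots\big)_+ . \]
The rows of $W_1$ are $w_1,\dots,w_{d_2}$. The weights range over the set $\W\subset\R^N$ on which every matrix has Frobenius norm less than $2$. We write $\|\cdot\|$ for the $L^2$ norm of the uniform probability measure on $\W$. For a training set $\Omega=\{z_i=(a_i,b_i)\}_{i=1}^M$, the loss is
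\[ E(w)=\sum_{i=1}^M \ell(w;z_i),\qquad \ell(w;(a,b))=\tfrac12|b-F_w(a)|^2 . \]
A \emph{mask} is a measurable function $r:\W\to\R$. Random masks are jointly measurable and independent of $\Omega$. The attacker knows the architecture and sees $G=E+r$.

Let $S$ be the unit sphere of $\R^d$, and let $\Hm^p$ be $p$-dimensional Hausdorff measure. For $\Theta\subset S$, a sample is \emph{$\Theta$-admissible} if $0<|a|\le1$, $|b|\le1$ and $a/|a|\in\Theta$. A randomized release is \emph{$\gamma$-private} if telling apart two training sets that differ in one sample is at least as hard as telling apart $\mathcal N(0,1)$ and $\mathcal N(\gamma,1)$. This is Gaussian differential privacy [7].

\begin{thm}\label{main}
\begin{enumerate}
\item There is a rule that assigns to each measurable $G:\W\to\R$ a countable set $\mathcal L(G)\subset\R^{d}\times\R^{d_L}$ with the following property. For every mask $r$ there is a set $Z_r\subset S$ with $\Hm^3(Z_r)=0$ such that, for every training set with nonzero and pairwise nonparallel inputs,
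\[ a_i/|a_i|\notin Z_r\quad\Longrightarrow\quad (a_i,b_i)\in\mathcal L(E+r). \]
\item Let $\Theta\subset S$ have upper box dimension less than $3$. For every $\gamma>0$ there is a centered Gaussian mask with $\Ex\|r\|^2\le C/\gamma^2$ such that $E+r$ is $\gamma$-private on $\Theta$-admissible training sets. The constant $C$ depends only on $\Theta$ and the architecture.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Let the samples be independent and identically distributed, with $|a_i|,|b_i|\le1$, and let the inputs have a density. If $d\ge4$, then for every mask, $\mathcal L(E+r)$ almost surely contains the whole training set. If $d\le3$, there is a Gaussian mask under which any countable list computed measurably from $E+r$ almost surely contains no training sample.
\end{cor}

A list is unavoidable, because the mask may itself be the loss of fake samples. It is still a complete failure of privacy. For $d\ge4$ the list contains each member of the training set with probability one, and a fresh sample with probability zero. Empirical estimates of the dimension of common image data sets are well above three [21].

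For smooth activations, private masks exist in every dimension (Section 2.3). Theorem \ref{main} thus gives a precise form to the claim in [22] that the leakage is caused by ReLU. It does not contradict private training methods that fix the number of evaluations in advance and scale the noise to that number.

\section{Mathematical results}
For nonzero vectors $x,x'$, let $\rho(x,x')$ be the sine of the angle between them. This is a metric on lines. For $\theta\in S$ put $H_\theta=\{w\in\R^N:\theta\cdot w_1=0\}$. We write $w=(w_1,w')$, and we let $v_k$ be the $k$-th column of $W_{L-1}\cdots W_2$. The letters $C,c$ denote positive constants that may change from line to line.

We start from the piecewise polynomial structure studied in [22], in the following explicit form.

\begin{prop}[Structure of the loss]\label{str}
\begin{enumerate}
\item Suppose that the inputs are nonzero and pairwise nonparallel. Let $(a,b)\in\Omega$ and $\theta=a/|a|$. There is an open ball $U\subset\W$, with rational center and radius, that meets $H_\theta$ and on which $E=A+B\,(\theta\cdot w_1)_+$ for polynomials $A,B$. On $H_\theta$, the polynomial $B$ equals
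\[ B_{a,b}=|a|\Big\langle v_1,\ \sum_{k\ge2}(w_k\cdot a)v_k-b\Big\rangle . \]
This polynomial is nonzero and determines $(a,b)$.
\item For $w\in\W$, the map $F_w$ is $C$-Lipschitz. The activation pattern is constant, and $F_w$ is linear, on each component of the complement of at most $C$ hyperplanes through the origin. Here $C$ depends only on the architecture.
\end{enumerate}
\end{prop}

\subsection{Kink detectors}
Fix a real even Schwartz function $\kappa$ with $\kappa(0)=1$ whose Fourier transform is supported in $\{1/2\le|\tau|\le2\}$. For a smooth compactly supported window $\varphi$ and an integer $j\ge0$, define
\[ T_j^\varphi g(\theta)=4^j\int g(w)\,\varphi(w)\,\kappa''(2^j\theta\cdot w_1)\,dw . \]
We use the same definition for functions of $w_1$ alone. The detector measures the change of slope of $g$ across $H_\theta$ at scale $2^{-j}$, because
\begin{equation}\label{parts}
\int t_+\,\kappa''(t+t_0)\,dt=\kappa(t_0).
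\end{equation}
For a compactly supported $f\in L^2(\R^d)$, put
\[ e_j(f,\theta)=\int_{2^{j-1}\le|\tau|\le2^{j+1}}|\hat f(\tau\theta)|^2\,d\tau . \]

\begin{lem}[Tube count]\label{tube}
Let $f\in L^2(\R^d)$ be supported in a fixed ball, and let $\Theta_j\subset S$ be $c2^{-j}$-separated sets. Then
\[ \sum_{j\ge0}\sum_{\theta\in\Theta_j}e_j(f,\theta)\le C\int|f|^2 . \]
If $f=\int g\varphi\,dw'$, then $|T_j^\varphi g(\theta)|^2\le C8^je_j(f,\theta)$. In particular,
\begin{equation}\label{bessel}
\sum_{\theta\in\Theta_j}|T_j^\varphi g(\theta)|^2\le C_\varphi\,8^j\int_{{\rm supp}\,\varphi}|g|^2 .
\end{equation}
\end{lem}

Thus noise triggers only $O(8^j)$ detectors at scale $2^{-j}$, whatever the ambient dimension. A true kink triggers the nearby detectors at every fine scale.

\begin{lem}\label{kernel}
Let $\varphi_0\ge0$ be a nonzero smooth radial function supported in the unit ball of $\R^d$. Let $K_j(\theta,\theta_0)=T_j^{\varphi_0}g(\theta)$ for $g(x)=(\theta_0\cdot x)_+$. For every $m>0$,
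\[ |K_j(\theta,\theta_0)|\le C_m\big(1+2^j\rho(\theta,\theta_0)\big)^{-m}. \]
There are $c_0\in(0,1)$ and $j_*$ such that $K_j(\theta,\theta_0)\ge c_0$ whenever $j\ge j_*$ and $\rho(\theta,\theta_0)\le c_02^{-j}$.
\end{lem}

\subsection{Persistence theorem}
The next theorem is the core of the paper. It says that a flat kink, together with its size, survives the addition of any measurable function.

\begin{thm}[Persistence theorem]\label{persist}
Let $U\subset\R^N$ be an open ball. There is a rule that assigns to each measurable $G:U\to\R$ a countable set $\mathcal K_U(G)$ of pairs, each consisting of a direction $\theta$ with $H_\theta\cap U\ne\emptyset$ and a function on $H_\theta\cap U$, with the following property. For every measurable $r:U\to\R$ there is $Z\subset S$ with $\Hm^3(Z)=0$ such that, if
\[ G=r+A+B\,(\theta\cdot w_1)_+ , \]
where $\theta\notin Z$, the functions $A,B$ are real and smooth, and $B$ is not identically zero on $H_\theta\cap U$, then $(\theta,B|_{H_\theta\cap U})\in\mathcal K_U(G)$.
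\end{thm}

The ball may be arbitrarily small, and the rule reads $G$ only modulo $2\pi$. The theorem is not tied to the square loss. It applies to any loss that has such a kink in some ball.

\subsection{Masks in low dimension}
To build a mask, we expand the loss in functions of the weights that do not depend on the training set. Let $n_j$ be the number of half-open dyadic cubes of side $2^{-j}$ in $\R^d$ that meet $\Theta\subset S$.

\begin{lem}[Multiscale decomposition]\label{dec}
There are index sets $I_j$ with $|I_j|\le Cn_j$, functions $\psi_\iota$ on $\W$, and coefficients $m_\iota(z)$ such that, for all $\Theta$-admissible $z$,
\[ \ell(w;z)=\sum_{j\ge0}\sum_{\iota\in I_j}m_\iota(z)\psi_\iota(w),\qquad
\sum_{\iota\in I_j}|m_\iota(z)|\le C,\qquad \|\psi_\iota\|^2\le C8^{-j}\quad(\iota\in I_j). \]
The series converges uniformly. Let $\ell_{>j}$ be the sum of the levels above $j$. If $\Theta=S$ and the input of $z$ is uniform on $S$, then for every $w\in\W$,
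\begin{equation}\label{pointwise}
\sum_{\iota\in I_j}\psi_\iota(w)^2\le C2^{j(d-4)},\qquad \Ex\,\ell_{>j}(w;z)^2\le C8^{-j}.
\end{equation}
\end{lem}

Adding noise to the coefficients of level $j$ costs about $n_j8^{-j}$, which is summable below dimension three. For a smooth activation and unit inputs, the same construction with polynomials of degree $d$ gives $|\psi_\iota|\le C2^{-jd}$ by Taylor's theorem. The cost is then summable in every dimension, in agreement with [12].

A gradient has jumps where the loss has kinks, and it is harder to protect.

\begin{thm}[Gradients]\label{grad}
Replace $E$ by $\nabla E$, which is defined almost everywhere, and let masks be measurable vector fields. Then Theorem \ref{main}(1) holds with a set $Z_r$ of Hausdorff dimension at most $1$. Theorem \ref{main}(2) holds when $\Theta$ has upper box dimension less than $1$.
\end{thm}

\subsection{Perturbations that depend on the data}
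A defender may also clip, smooth or resample. Such a defender can avoid exact reconstruction, but the same critical dimension governs the price. Let ${\rm err}(M)$ be the infimum, over all $1$-private mechanisms that output a function $G$, of the worst-case value of $(\Ex\|G-E\|^2)^{1/2}$ over $\Theta$-admissible training sets of size $M$.

\begin{thm}\label{rate}
Suppose that $c2^{js}\le n_j\le C2^{js}$ for all $j$. If $s<3$, then ${\rm err}(M)$ is bounded. If $s>3$, then for $M\ge2$,
\[ c\,M^{\frac12-\frac3{2s}}\le{\rm err}(M)\le C\,M^{\frac12-\frac3{2s}}(\log M)^{1/4}. \]
The constants depend only on $\Theta$ and the architecture.
\end{thm}

\subsection{An algorithm to reconstruct samples under a mask}
Fix $s>3$ and put $D=d+d_L$. In this subsection the samples are independent and identically distributed, with $|a_i|=1$ and $|b_i|\le1$. We assume that, for two independent inputs $a,a'$ and some $\sigma\ge1$,
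\begin{equation}\label{assume}
\Pr[\rho(a,a')\le h]\le\Lambda h^s\quad(h>0),\qquad \Ex\,r(w)^2\le\sigma^2\quad(w\in\W).
\end{equation}
The mask may be biased and arbitrarily correlated. The algorithm is given $s,\Lambda,\sigma,M$ and $\varepsilon,\beta\in(0,1)$. Its parameters $j_0,j_1,C_0$ are set in the appendix.

\begin{enumerate}
\item For $|x|\le1$, each coordinate of $\Psi(x)=\sum_i z_i\,(x\cdot a_i)_+\in\R^D$ is a linear combination of at most four loss values. Use the same combination of values of $G$.
\item Let $k=\lfloor s\rfloor+2$. Draw a $k\times d$ standard Gaussian matrix $\Gamma$, with Frobenius norm $|\Gamma|$. On the unit ball of $\R^k$, consider the noisy version of $y\mapsto|\Gamma|\,\Psi(\Gamma^\top y/|\Gamma|)$.
\item For $j_0\le j\le j_1$, let $\Theta_j$ be a $c_02^{-j}$-net of the unit sphere of $\R^k$ for $\rho$, with separation at least $c_02^{-j-1}$. Estimate $T_j^{\varphi_0}$ of this function on $\Theta_j$ by Monte Carlo integration. Call the estimate $Y_j$.
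\item Start from each $\theta\in\Theta_{j_0}$ with $|Y_{j_0}(\theta)|\ge c_0\beta/2$. At each later level $j$, move to the point of $\Theta_j$ within distance $3C_02^{-j}$ that has the largest $|Y_j|$.
\item Output $\pm Y_{j_1}$ at each final point, rescaled so that its first $d$ coordinates form a unit vector. Skip the point if these coordinates vanish.
\end{enumerate}

We count arithmetic operations, random draws and evaluations of $\varphi_0$ and $\kappa''$ at unit cost.

\begin{thm}[Efficient reconstruction theorem]\label{alg}
Under (\ref{assume}), the algorithm evaluates $G$ nonadaptively. The number of evaluations and the running time are polynomial in $D,M,\Lambda,\sigma,1/\varepsilon,1/\beta$. Each training sample is within $\varepsilon$ of an entry of the list with probability at least $1-\beta$. The expected length of the list is at most
\[ (D\Lambda/\beta)^{C}\big(M+\sigma^{2s/(s-3)}\big). \]
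The constant $C$ and the polynomial depend only on $s$.
\end{thm}

The bound on the length does not depend on $\varepsilon$. Taking $\beta=1/(100M)$ recovers all samples at once with probability $0.99$. The dependence on $M$ and $\sigma$ cannot be improved.

\begin{prop}\label{lower}
Let $s=d-1\ge4$ and let the inputs be uniform on $S$. For every $\sigma\ge1$ there is a mask satisfying (\ref{assume}) with the following property. For all sufficiently small $\varepsilon$, any list computed from $G$ that comes within $\varepsilon$ of each sample with probability at least $1/2$ has expected length at least $c(M+\sigma^{2s/(s-3)})$. Here $c$ depends only on the architecture.
\end{prop}

\section{Sketch of proofs}
This section outlines the two main arguments. Complete proofs of all statements are in the appendix.

\subsection{Proof of Theorem \ref{persist}}
A measurable mask need not have finite energy, so we pass to $e^{\ii G}$. The mask becomes a factor $u=e^{\ii r}$ of modulus one. By the tube count and the Borel--Cantelli lemma, for $\Hm^3$-almost every $\theta$ this factor eventually triggers no detector near $\theta$. It then has a trace on $H_\theta$, and a second-moment argument shows that the trace does not vanish. So the kink triggers the detector at $\theta$ at every fine scale, while the detectors on a surrounding ring stay silent. Only countably many directions can be isolated in this way.

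\subsection{Proof of Theorem \ref{main}}
The persistence theorem recovers the direction of an input and the size $B_{a,b}$ of its kink. The size depends on the other weights, and this dependence gives the length of the input and the label. For the converse, we add independent Gaussian noise to the coefficients in Lemma \ref{dec}. One sample changes each level by a bounded amount, so slowly growing noise levels suffice.

\section{Conclusion}
Additive noise can make a ReLU loss function private when the data have dimension below three, and it cannot prevent exact reconstruction from dimension three on. Above three the attack is efficient, and the best a mask can do is to lengthen the list of candidates. A defender must then limit the number of evaluations, change the activation, or use a perturbation that depends on the data and whose error grows with their number. We have not settled sets whose Hausdorff and box dimensions lie on opposite sides of three, nor the logarithmic factor in Theorem \ref{rate}.

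\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan \& N. Teissier. (2022) Reconstructing test labels from noisy loss functions. {\it AISTATS}. arXiv:2107.03022.

[2] J. B{\l}asiok, M. Bun, A. Nikolov \& T. Steinke. (2019) Towards instance-optimal private query release. {\it SODA}.

[3] J. Bourgain, J. Lindenstrauss \& V. Milman. (1989) Approximation of zonoids by zonotopes. {\it Acta Mathematica} 162.

[4] M. Cairney-Leeming, S. Bombari \& M. Mondelli. (2026) A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

[5] E. Cand\`es. (1999) Harmonic analysis of neural networks. {\it Applied and Computational Harmonic Analysis} 6.

[6] I. Dinur \& K. Nissim. (2003) Revealing information while preserving privacy. {\it PODS}.

[7] J. Dong, A. Roth \& W. Su. (2022) Gaussian differential privacy. {\it Journal of the Royal Statistical Society B} 84.

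[8] A. Edmonds, A. Nikolov \& J. Ullman. (2020) The power of factorization mechanisms in local and central differential privacy. {\it STOC}.

[9] K. Falconer. (1982) Hausdorff dimension and the exceptional set of projections. {\it Mathematika} 29.

[10] O. Goldreich \& L. Levin. (1989) A hard-core predicate for all one-way functions. {\it STOC}.

[11] N. Haim, G. Vardi, G. Yehudai, O. Shamir \& M. Irani. (2022) Reconstructing training data from trained neural networks. {\it NeurIPS}.

[12] R. Hall, A. Rinaldo \& L. Wasserman. (2013) Differential privacy for functions and functional data. {\it Journal of Machine Learning Research} 14.

[13] A. Liu. (2025) Provably extracting the features from a general superposition. Preprint.

[14] J. Matou\v{s}ek. (1996) Improved upper bounds for approximation by zonotopes. {\it Acta Mathematica} 177.

[15] P. Mattila. (1995) {\it Geometry of Sets and Measures in Euclidean Spaces.} Cambridge University Press.

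[16] A. Mirshani, M. Reimherr \& A. Slavkovi\'c. (2019) Formal privacy for functional data with Gaussian perturbations. {\it ICML}.

[17] S. Muthukrishnan \& A. Nikolov. (2012) Optimal private halfspace counting via discrepancy. {\it STOC}.

[18] A. Nikolov, K. Talwar \& L. Zhang. (2013) The geometry of differential privacy: the sparse and approximate cases. {\it STOC}.

[19] E. Nozari, P. Tallapragada \& J. Cort\'es. (2018) Differentially private distributed convex optimization via functional perturbation. {\it IEEE Transactions on Control of Network Systems} 5.

[20] Y. Peres \& W. Schlag. (2000) Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. {\it Duke Mathematical Journal} 102.

[21] P. Pope, C. Zhu, A. Abdelkader, M. Goldblum \& T. Goldstein. (2021) The intrinsic dimension of images and its impact on learning. {\it ICLR}.

[22] A. Sannai. (2018) Reconstruction of training samples from loss functions. arXiv:1805.07337.

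[23] X. Xiao, G. Wang \& J. Gehrke. (2011) Differential privacy via wavelet transforms. {\it IEEE Transactions on Knowledge and Data Engineering} 23.

[24] J. Zhang, Z. Zhang, X. Xiao, Y. Yang \& M. Winslett. (2012) Functional mechanism: regression analysis under differential privacy. {\it Proceedings of the VLDB Endowment} 5.
\par}

\appendix
\section{Appendix: complete proofs}
We use two standard facts.

\emph{Frostman's lemma} [15, Theorem 8.8]. A Borel subset of $\R^d$ of positive $\Hm^p$ measure carries a nonzero finite measure that gives each ball of radius $h$ mass at most $h^p$.

\emph{The Gaussian mechanism} [7]. Let $y(\Omega)$ be a finite or countable vector that moves by at most $\gamma$ in $\ell^2$ when one sample changes. Let $\xi$ have independent standard Gaussian coordinates. Then every measurable function of $y(\Omega)+\xi$ is $\gamma$-private.

\subsection{Proof of Proposition \ref{str}}
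(1) Choose a point of $H_\theta\cap\W$ with three properties: the entries of $W_2,\dots,W_{L-2}$ are positive; $w_k\cdot a>0$ for $k\ge2$; and $w_k\cdot a'\ne0$ for every $k$ and every other input $a'$. The last condition can be met for $k=1$ because $a'$ is not parallel to $a$.

Near this point, $F_w(x)=\sum_k(w_k\cdot x)_+v_k$, so the other samples contribute a polynomial. Put $t=\theta\cdot w_1$ and $q=\sum_{k\ge2}(w_k\cdot a)v_k-b$. The sample $(a,b)$ contributes
\[ \tfrac12|q|^2+t_+\big(|a|\langle v_1,q\rangle+\tfrac12|a|^2|v_1|^2t\big). \]
This gives the stated form. In $B_{a,b}$, the coefficient of $w_2$ is $\langle v_1,v_2\rangle|a|a$, and the part free of $W_1$ is $-\langle v_1,|a|b\rangle$. Hence $B_{a,b}$ is nonzero and determines $|a|a$ and $|a|b$, and therefore $(a,b)$.

(2) For a fixed activation pattern, every pre-activation is a linear form in $x$. Take the kernels of all nonzero forms that arise from some pattern. By induction on the layers, the pattern is constant on each component of their complement. The Lipschitz constant is at most $2^{L-1}$.

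\subsection{Proof of Lemmas \ref{tube} and \ref{kernel}}
Let $\mu$ be the sum of the arc-length measures on the sets $\{\tau\theta:2^{j-1}\le|\tau|\le2^{j+1}\}$ over $j\ge0$ and $\theta\in\Theta_j$. A unit ball meets these sets for boundedly many $j$, and for each $j$ for boundedly many $\theta$. So it has $\mu$-measure at most $C$.

Choose $\chi\in C_c^\infty$ equal to $1$ on the fixed ball. Since $f=f\chi$, the Cauchy--Schwarz inequality gives $|\hat f|^2\le C|\hat f|^2*|\hat\chi|$. The integrals $\int|\hat\chi(\xi-\xi')|\,d\mu(\xi)$ are bounded uniformly in $\xi'$. Integrating against $\mu$ and using Plancherel's theorem proves the first claim of Lemma \ref{tube}. By Fourier inversion,
\[ T_j^\varphi g(\theta)=\frac{2^j}{2\pi}\int\widehat{\kappa''}(2^{-j}\tau)\,\hat f(-\tau\theta)\,d\tau . \]
The Cauchy--Schwarz inequality gives the second claim, and (\ref{bessel}) follows.

For Lemma \ref{kernel}, write $x=y+t\theta_0$ with $y\perp\theta_0$, and put $f=t_+\varphi_0$. Both $f$ and $\partial_t^2f$ are finite measures, and so are all their derivatives in $y$. Hence
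\[ |\hat f(\xi)|\le C_m|\xi|^{-2}(1+|\xi_\perp|)^{-m}, \]
where $\xi_\perp$ is the component orthogonal to $\theta_0$. So $e_j(f,\theta)\le C_m8^{-j}(1+2^j\rho(\theta,\theta_0))^{-2m}$, and Lemma \ref{tube} gives the upper bound. Rescaling $t$ gives
\[ K_j(\theta,\theta_0)=\iint\varphi_0(y+2^{-j}t\theta_0)\,t_+\,\kappa''(2^j\theta\cdot y+t\,\theta\cdot\theta_0)\,dy\,dt . \]
By (\ref{parts}) and dominated convergence, this tends to $\int_{\theta_0^\perp}\varphi_0>0$ as $j\to\infty$ and $2^j|\theta-\theta_0|\to0$. The lower bound follows because $K_j$ is rotation invariant and even in $\theta$.

\subsection{Proof of Theorem \ref{persist}}
Put $u=e^{\ii r}$ on $U$ and $u=0$ elsewhere. We regard $\theta$ also as the vector $(\theta,0)\in\R^N$. For a bounded function $\varphi$, write $f_\varphi=\int u\varphi\,dw'$.

\emph{Step 1: the exceptional set.}
Let $\chi_n$, $n\in\mathbb Z^N$, be the Fourier characters of a cube containing $U$. Put
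\[ e_j(\theta)=\sum_n(1+|n|)^{-N-1}e_j(f_{\chi_n},\theta). \]
Every $\varphi\in C_c^\infty(U)$ has rapidly decreasing Fourier coefficients. So $e_j(f_\varphi,\theta)\le C_\varphi e_j(\theta)$ by the Cauchy--Schwarz inequality.

For $\eta>0$, let $\Theta_j$ be a maximal $2^{-j}$-separated subset of $\{\theta:e_j(\theta)>\eta8^{-j}\}$. The functions $f_{\chi_n}$ are uniformly bounded and supported in one ball. Hence Lemma \ref{tube} gives $\sum_j|\Theta_j|8^{-j}<\infty$. For each $R$, the points within $(R+1)2^{-j}$ of $\Theta_j$ for infinitely many $j$ therefore form a Borel $\Hm^3$-null set. Let $Z_1$ be the union of these sets over rational $\eta$ and integer $R$. For $\theta\notin Z_1$ and every $R$,
\begin{equation}\label{quiet}
8^j\sup_{|\theta'-\theta|\le R2^{-j}}e_j(\theta')\longrightarrow0 .
\end{equation}

\emph{Step 2: the trace of the mask.}
Let $\theta\notin Z_1$ and $\varphi\in C_c^\infty(U)$. By (\ref{quiet}), $\sum_j(2^je_j(f_\varphi,\theta))^{1/2}<\infty$, so $\tau\mapsto\hat f_\varphi(\tau\theta)$ is integrable. It is the Fourier transform of
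\[ t\mapsto\int_{H_\theta}(u\varphi)(y+t\theta)\,dy , \]
which therefore agrees almost everywhere with a continuous function $g_\varphi$.

Put $u_j(y,t)=u(y+2^{-j}t\theta)$. For $\chi\in C_c(\R)$,
\[ \iint u_j(y,t)\varphi(y)\chi(t)\,dy\,dt=\int g_\varphi(2^{-j}t)\chi(t)\,dt+O(2^{-j})\longrightarrow g_\varphi(0)\int\chi . \]
These test functions span a dense subspace of $L^1((H_\theta\cap U)\times\R)$, and $|u_j|\le1$. Hence $u_j$ converges weak-$*$ in $L^\infty$. The limit does not depend on $t$, because its pairing depends on $\chi$ only through $\int\chi$. Call it $u_\theta(y)$. In particular, for the slab $\Sigma_j(\theta)=\{-2^{-j}\le\theta\cdot w_1\le0\}$,
\begin{equation}\label{slab}
2^j\int_{\Sigma_j(\theta)}\varphi u\longrightarrow\int_{H_\theta}\varphi u_\theta .
\end{equation}

\emph{Step 3: the trace does not vanish.}
For a rational open ball $V\subset U$, let $Z_V$ be the set of $\theta\notin Z_1$ such that $H_\theta$ meets $V$ and $u_\theta=0$ almost everywhere on $H_\theta\cap V$. This set is Borel by (\ref{slab}), since countably many $\varphi$ suffice to test the condition.

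Suppose that $\Hm^3(Z_V)>0$. Let $\nu$ be a Frostman measure on $Z_V$ with exponent $3$, and put $M_j(w)=2^j\nu\{\theta:w\in\Sigma_j(\theta)\}$. The volume of $V\cap\Sigma_j(\theta)\cap\Sigma_j(\theta')$ is at most $C4^{-j}/\rho(\theta,\theta')$. Therefore
\[ \int_VM_j^2\le C\iint\frac{d\nu(\theta)\,d\nu(\theta')}{\rho(\theta,\theta')}<\infty , \]
uniformly in $j$. A subsequence converges weakly in $L^2(V)$ to some $M_\infty$. By (\ref{slab}) and bounded convergence, $\int\varphi uM_\infty=0$ for all $\varphi\in C_c^\infty(V)$. Since $|u|=1$ on $V$, this forces $M_\infty=0$. But
\[ \int_VM_\infty=\int{\rm vol}_{N-1}(H_\theta\cap V)\,d\nu(\theta)>0 , \]
a contradiction. So $Z=Z_1\cup\bigcup_VZ_V$ is $\Hm^3$-null. It depends only on $r$ and $U$.

\emph{Step 4: the response to a kink.}
Let $G$ and $\theta\notin Z$ be as in the theorem. Then
\[ e^{\ii G}=u\,e^{\ii A}+u\,B'\,(\theta\cdot w_1)_+,\qquad B'=e^{\ii A}\,\frac{e^{\ii B\,\theta\cdot w_1}-1}{\theta\cdot w_1}. \]
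The function $B'$ is smooth and equals $\ii Be^{\ii A}$ on $H_\theta$.

Let $\theta_j\in S$ satisfy $\zeta_j:=2^j(\theta_j-\theta)\to\zeta$, possibly along a subsequence. Then $\zeta\perp\theta$. Apply $T_j^\varphi$ at $\theta_j$. The first term tends to zero by (\ref{quiet}) and Lemma \ref{tube}, used with the window $\varphi e^{\ii A}$. After the substitution $w=y+2^{-j}t\theta$, the second term is
\[ \iint u_j(y,t)\,(\varphi B')(y+2^{-j}t\theta)\,t_+\,\kappa''(\zeta_j\cdot y_1+t\,\theta_j\cdot\theta)\,dy\,dt , \]
where $y_1$ is the $w_1$-component of $y$. The factor multiplying $u_j$ converges in $L^1$ to $(\varphi B')(y)\,t_+\kappa''(\zeta\cdot y_1+t)$. By Step 2 and (\ref{parts}),
\begin{equation}\label{profile}
T_j^\varphi e^{\ii G}(\theta_j)\longrightarrow\Pi(\zeta):=\int_{H_\theta}\varphi B'u_\theta\,\kappa(\zeta\cdot y_1)\,dy .
\end{equation}
Since $\kappa$ is integrable and $\zeta\perp\theta$, we have $|\Pi(\zeta)|\le C/|\zeta|$.

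\emph{Step 5: the countable list.}
Fix in advance a countable subset of $C_c^\infty(U)$ that is dense in the uniform norm. By Step 3, $B'u_\theta$ is not almost everywhere zero. So some $\varphi$ in this subset has $\Pi(0)\ne0$. Choose a rational $\eta\in(0,|\Pi(0)|)$, and an integer $R\ge1$ with $|\Pi(\zeta)|<\eta$ for $|\zeta|\ge R$. By (\ref{profile}) and compactness, there is $J$ such that for all $j\ge J$,
\begin{equation}\label{isolated}
|T_j^\varphi e^{\ii G}(\theta)|>\eta,\qquad |T_j^\varphi e^{\ii G}(\theta')|\le\eta\quad\text{whenever } R2^{-j}\le|\theta'-\theta|\le2R2^{-j}.
\end{equation}

Now let $G$ be any measurable function, and fix $(\varphi,\eta,R,J)$. Two distinct directions that satisfy (\ref{isolated}) for all $j\ge J$ are more than $2R2^{-J}$ apart. Otherwise one of them would lie in a ring around the other at some level $j\ge J$. So there are finitely many such directions. Their union over all $(\varphi,\eta,R,J)$ is countable and is defined from $G$ alone.

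It remains to recover $B$. Since $e^{\ii G}=ue^{\ii A}$ on $\Sigma_j(\theta)\cap U$, (\ref{slab}) shows that $G$ and $\theta$ determine $e^{\ii A}u_\theta$. By (\ref{profile}) with $\theta_j=\theta$, they also determine $Be^{\ii A}u_\theta$. By Step 3, $B|_{H_\theta\cap U}$ is the only continuous function whose product with the first is the second. We define $\mathcal K_U(G)$ by pairing each listed direction whose hyperplane meets $U$ with this multiplier, and we discard the direction if the limits or a unique multiplier do not exist.

\subsection{Proof of Lemma \ref{dec}}
Put $g_w(x)=(1,F_w(x),|F_w(x)|^2)$ and $q(z)=(\frac12|b|^2,-|a|b,\frac12|a|^2)$. With $\theta=a/|a|$, homogeneity gives $\ell(w;z)=\langle q(z),g_w(\theta)\rangle$.

For a dyadic cube $Q$, let $P_Q$ be the orthogonal projection of $L^2(Q)$ onto the polynomials of degree at most two. Let $p_{Q,\alpha}$ be an orthonormal basis of these polynomials for the uniform probability measure on $Q$. We obtain it by rescaling one fixed basis, so it is uniformly bounded on $Q$.

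Let $I_j$ consist of the triples $\iota=(Q,\alpha,l)$, where $Q$ has side $2^{-j}$ and meets $\Theta$, and $l$ indexes the coordinates of $g_w$. Let $Q^*$ be the parent of $Q$. Define $\psi_\iota(w)$ as the coefficient of $p_{Q,\alpha}$ in the $l$-th coordinate of $P_Qg_w-P_{Q^*}g_w$, omitting the second term when $j=0$. Put
\[ m_\iota(z)=q_l(z)\,p_{Q,\alpha}(\theta)\,1_Q(\theta). \]
Then $\sum_{I_j}|m_\iota(z)|\le C$. The levels up to $j$ sum to $\langle q(z),P_Qg_w(\theta)\rangle$, where $Q$ is the cube of level $j$ containing $\theta$. Since $g_w$ is uniformly bounded and Lipschitz on bounded sets,
\[ |\psi_\iota(w)|\le C2^{-j},\qquad|\ell_{>j}(w;z)|\le C2^{-j}. \]

Say that $w$ \emph{cuts} $Q$ if $j=0$ or if $Q^*$ meets one of the hyperplanes in Proposition \ref{str}(2). If $w$ does not cut $Q$, then $g_w$ is a polynomial of degree at most two on $Q^*$. In that case $\psi_\iota(w)=0$, and $\ell_{>j}(w;z)=0$ for $\theta\in Q$.

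Replacing $W_1$ by $W_1O$, with $O$ a uniformly random orthogonal matrix, preserves the measure on $\W$ and rotates these hyperplanes. A uniformly random hyperplane through the origin passes within $h$ of a given unit vector with probability at most $Ch$. So the fraction of weights that cut $Q$ is at most $C2^{-j}$. This gives $\|\psi_\iota\|^2\le C8^{-j}$.

If $\Theta=S$, each fixed $w$ cuts at most $C2^{j(d-2)}$ cubes of level $j$, and these cover a fraction at most $C2^{-j}$ of $S$. This gives (\ref{pointwise}).

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}
(1) Let $\mathcal L(G)$ be the set of $(a,b)$ with $a\ne0$ such that $(\theta,B_{a,b}|_{H_\theta\cap U})\in\mathcal K_U(G)$ for some rational ball $U\subset\W$, where $\theta=a/|a|$. The polynomial $B_{a,b}$ does not involve $w_1$, so it is determined by this restriction. It in turn determines $(a,b)$. Hence $\mathcal L(G)$ is countable. Let $Z_r$ be the union over $U$ of the exceptional sets in Theorem \ref{persist}. Proposition \ref{str}(1) gives the claim.

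(2) Choose $s<3$ with $n_j\le C2^{js}$. Let $\lambda_j=C_1(j+1)/\gamma$, and let $\xi_\iota$ be independent standard Gaussians. Put
\[ r=\sum_j\lambda_j\sum_{\iota\in I_j}\xi_\iota\psi_\iota . \]
Level $j$ has mean squared norm at most $C\lambda_j^22^{j(s-3)}$. So the series converges in $L^2(\W)$ almost surely, and $\Ex\|r\|^2\le C/\gamma^2$. Write $m_\iota(\Omega)=\sum_im_\iota(z_i)$. Then $E+r$ is a fixed function of the vector $(m_\iota(\Omega)/\lambda_j+\xi_\iota)$. Changing one sample moves its mean by at most $C(\sum_j\lambda_j^{-2})^{1/2}$, which is at most $\gamma$ for large $C_1$. The Gaussian mechanism gives privacy.

For the corollary, let $d\ge4$. An $\Hm^3$-null subset of $S$ has zero surface measure, and the inputs are almost surely nonzero and pairwise nonparallel. So (1) applies. For $d\le3$, use (2) with $\Theta=S$. Fix all samples but one, and replace that one by a fixed admissible sample. Only countably many $z$ then lie on the list with positive probability. A $\gamma$-private release has the same null events for neighboring training sets. Hence every other $z$ is almost surely absent from the list when $z$ itself is the remaining sample. The law of a sample has no atoms, which finishes the proof.

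\subsection{Proof of Theorem \ref{grad}}
On the ball of Proposition \ref{str}(1), the derivative of $E$ in the $l$-th coordinate of $w_1$ has the form $A_l+B_l1_{\{\theta\cdot w_1>0\}}$. Here $A_l,B_l$ are polynomials and $B_l=\theta_lB_{a,b}$ on $H_\theta$. Let $G_l$ and $r_l$ be the corresponding coordinates of the observation and the mask. For each $l$ and each $\lambda\in\{1,\sqrt2\}$, repeat the proof of Theorem \ref{persist} for $e^{\ii\lambda G_l}$ and $u=e^{\ii\lambda r_l}$, with the following changes.

In Step 1, for each rational $p>1$, the same covering gives an $\Hm^p$-null set outside which (\ref{quiet}) holds with $2^{pj}$ in place of $8^j$. Let $Z_1$ be the intersection of these sets. It has dimension at most one, and outside it the modified (\ref{quiet}) holds for some $p>1$. This is all that Step 2 needs. Step 3 works with any Frostman exponent $p>1$, so each $Z_V$ has dimension at most one.

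In Step 4, replace $4^j\kappa''$ by $-2^j\kappa'$ in the detector. The bound in Lemma \ref{tube} becomes $|T_j^\varphi g|^2\le C2^je_j$, and (\ref{parts}) becomes $-\int_0^\infty\kappa'(t+t_0)\,dt=\kappa(t_0)$. So (\ref{profile}) holds with $B'=e^{\ii\lambda A_l}(e^{\ii\lambda B_l}-1)$. For some $(l,\lambda)$ this is not identically zero on $H_\theta\cap U$, and Step 5 lists $\theta$. The last paragraph of Step 5 recovers $e^{\ii\lambda B_l}-1$ for all $(l,\lambda)$. These values determine each $B_l$ on $H_\theta\cap U$, hence $B_{a,b}=\sum_l\theta_lB_l$, and hence $(a,b)$.

For the converse, apply the proof of Lemma \ref{dec} to $\nabla_wg_w(x)$, computed with the activation pattern held fixed. For each $x$, this is the true gradient for almost every $w$. As a function of $x$, it is bounded on bounded sets and is a polynomial of degree at most two on each component in Proposition \ref{str}(2). So the vector-valued $\psi_\iota$ and the remainders are bounded, and they vanish unless the cube is cut. Thus $\|\psi_\iota\|^2\le C2^{-j}$ and the expansion converges in $L^2$. The proof of Theorem \ref{main}(2) now applies with $s<1$.

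\subsection{Proof of Theorem \ref{rate}}
The case $s<3$ is Theorem \ref{main}(2). Let $s>3$.

\emph{Upper bound.}
Let $J$ be the least integer with $2^{Js}\ge M$, and put $\lambda_j=C_1(1+|j-J|)$. On the levels $j\le J$, add $\lambda_j\xi_\iota$ to each coefficient. The total mean squared error on these levels is at most $C2^{J(s-3)}\le CM^{1-3/s}$.

For $j>J$, the level-$j$ part $E_j$ of $E$ lies in the convex set $\mathcal C_j=CM\,{\rm conv}\{\pm\psi_\iota:\iota\in I_j\}$. One sample changes $E_j$ by at most $C8^{-j/2}$ in norm. Add to $E_j$ a noise $X_j$, equal to $\lambda_j8^{-j/2}$ times a standard Gaussian vector in the span of $\mathcal C_j$. Let $G_j$ be the point of $\mathcal C_j$ nearest to $E_j+X_j$. By convexity,
\[ \|G_j-E_j\|^2\le\langle X_j,G_j-E_j\rangle\le CM\max_{\iota\in I_j}|\langle X_j,\psi_\iota\rangle| . \]
The right side has expectation at most $CM\lambda_j8^{-j}\sqrt j$. The square roots of these bounds sum over $j>J$ to at most $C(M8^{-J})^{1/2}J^{1/4}$. This is the claimed error. All levels together form one Gaussian mechanism, which is $1$-private for large $C_1$.

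\emph{Lower bound.}
Choose inputs $a_1,\dots,a_M\in\Theta$ that are $h$-separated for $\rho$, where $h=cM^{-1/s}$. Let $b_i=\epsilon_ie_1$, where $e_1$ is the first basis vector and the signs $\epsilon_i$ are independent and uniform.

Take a window $\varphi(w)=\varphi_0(w_1)\chi(w')$ supported in $\W$. Choose $\chi$ to be odd in $W_{L-1}$, supported where $W_2,\dots,W_{L-2}$ have positive entries, and such that $\int\chi\langle e_1,v_1\rangle\,dw'=-1$. The terms of $E$ that are even in $W_{L-1}$ cancel, so
\[ \int\chi E\,dw'=\sum_i\epsilon_i(a_i\cdot w_1)_++{\rm const},\qquad|{\rm const}|\le CM . \]
Choose $j$ with $R/h\le2^j<2R/h$, for a large constant $R$. By Lemma \ref{kernel} and separation, $\sum_{i'\ne i}|K_j(a_i,a_{i'})|\le CR^{-d}$. Since $\hat\varphi_0$ decays rapidly and $s\le d$, the constant contributes at most $CM2^{-jd}\le CR^{-d}$ to the detector. Hence $\epsilon_iT_j^\varphi E(a_i)\ge c_0/2$ for every $i$.

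By (\ref{bessel}), the sign of $T_j^\varphi G(a_i)$ equals $\epsilon_i$ for all but $C8^j\|G-E\|^2$ indices. Under $1$-privacy, any guess of $\epsilon_i$ is wrong with probability at least $\Pr[\mathcal N(0,1)>1/2]$. So $\Ex\|G-E\|^2\ge cM8^{-j}\ge cM^{1-3/s}$.

\subsection{Proof of Theorem \ref{alg}}
All constants in this proof depend only on $s$. Lemmas \ref{tube} and \ref{kernel} are used in dimension $k$.

\emph{The function $\Psi$.}
For $x,x'\in\R^d$ and $v\in\R^{d_L}$ of norm at most one, there are weights in $\W$ at which the network computes $a\mapsto((x\cdot a)_++(x'\cdot a)_+)v$. Let $E(x,x',v)$ be the loss there, and let $e_l$ denote basis vectors. Expanding the square gives
\begin{align*}
E(x,0,-e_l)-E(x,0,e_l)&=2\sum_ib_{il}(x\cdot a_i)_+,\\
E(x,e_l,e_1)-E(x,-e_l,e_1)&=\sum_ia_{il}(x\cdot a_i)_++{\rm const}.
\end{align*}
The constant is the value at $x=0$. This justifies step 1 of the algorithm.

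Put $p_i=\Gamma a_i$ and $\theta_i=p_i/|p_i|$. The function observed in step 2 is $\sum_iz_i|p_i|(\theta_i\cdot y)_++X(y)$. The noise $X$ depends only on $r$ and $\Gamma$, and $\Ex|X(y)|^2\le CD^2\sigma^2$. Thus
\[ Y_j(\theta)=\sum_iz_i|p_i|K_j(\theta,\theta_i)+X_j(\theta)+X_j'(\theta), \]
where $X_j=T_j^{\varphi_0}X$ and $X'_j$ is the Monte Carlo error. By (\ref{bessel}),
\begin{equation}\label{noise}
\Ex\sum_{\theta\in\Theta_j}|X_j(\theta)|^2\le C8^jD^2\sigma^2 .
\end{equation}

\emph{Parameters.}
Choose $C_0\ge1$ so that $|K_j(\theta,\theta')|\le c_0/4$ when $\rho(\theta,\theta')\ge C_02^{-j}$. Put
\[ \delta_j=M\Lambda2^{-js}+D\sigma\Lambda^{1/2}2^{-j(s-3)/2}. \]
For a small constant $c_1$, let $j_0\ge j_*$ be the least index with $\delta_{j_0}\le c_1\beta^2$. Let $j_1\ge j_0$ be the least index with $\delta_{j_1}\le c_1\varepsilon\beta^2$. Then $2^{j_1}$ is polynomially bounded.

One Monte Carlo term has second moment at most $C16^j(M^2+D^2\sigma^2)$, and $|\Theta_j|\le C2^{jk}$. So polynomially many uniform points of the unit ball give $\Ex\sum_{\Theta_j}|X'_j|^2\le\delta_j^2$ for every level used. This proves the bounds on evaluations and time.

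\emph{The projection preserves dimension.}
This is the usual argument for projection theorems [15]. Fix $m$ with $s<m<k-1$. For unit vectors $a,a'$, put $p=\Gamma a$ and $p'=\Gamma a'$. Then $\rho(p,p')=\rho(a,a')|g|/|p'|$, where $|g|$ is distributed as the norm of a standard Gaussian vector in $\R^{k-1}$. The negative moments of $|g|$ of order less than $k-1$ are finite. By H\"older's inequality,
\[ \Ex_\Gamma\big[(1+|p'|)(1+\rho(p,p')/h)^{-m}\big]\le C\min\{1,(h/\rho(a,a'))^m\}. \]
Average over independent inputs $a,a'$. Since $m>s$, (\ref{assume}) gives
\begin{equation}\label{proj}
\Ex\big[(1+|p'|)(1+\rho(p,p')/h)^{-m}\big]\le C\Lambda h^s .
\end{equation}

\emph{The error near a sample.}
Fix $i$. Let $\Delta_j$ be the maximum of $\big|Y_j(\theta)-z_i|p_i|K_j(\theta,\theta_i)\big|$ over the $\theta\in\Theta_j$ within $5C_02^{-j}$ of $\theta_i$. By Lemma \ref{kernel} and (\ref{proj}), the other samples contribute at most $CM\Lambda2^{-js}$ to $\Ex\Delta_j$.

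Let $\pi(\theta)=\Pr[\rho(\theta,\theta_i)\le5C_02^{-j}\mid\Gamma]$. Any direction is this close to only boundedly many net points. So (\ref{proj}) gives $\Ex\sum_{\Theta_j}\pi(\theta)^2\le C\Lambda2^{-js}$. Given $\Gamma$, the noise $X$ is independent of $\theta_i$. By the Cauchy--Schwarz inequality and (\ref{noise}), its contribution to $\Ex\Delta_j$ is at most
\[ \Ex\sum_{\theta\in\Theta_j}\pi(\theta)|X_j(\theta)|\le CD\sigma\Lambda^{1/2}2^{-j(s-3)/2}. \]
The Monte Carlo error contributes at most $\delta_j$. Hence $\Ex\Delta_j\le C\delta_j$.

Since $k\ge5$, we have $\Pr[|p_i|<\beta]\le(\beta\sqrt{2/\pi})^k\le\beta/3$. The $\delta_j$ decay geometrically. So for small $c_1$, Markov's inequality shows that with probability at least $1-\beta$,
\[ |p_i|\ge\beta,\qquad\Delta_j\le c_0\beta/4\quad(j_0\le j\le j_1),\qquad\Delta_{j_1}\le c_0\varepsilon\beta/16 . \]

\emph{Tracking.}
Assume these inequalities, and note that $1\le|z_i|\le\sqrt2$. At each level, the net point nearest to $\theta_i$ has $|Y_j|\ge\frac34c_0|p_i||z_i|$. In particular, at level $j_0$ it is a starting point. Net points at distance between $C_02^{-j}$ and $5C_02^{-j}$ from $\theta_i$ have $|Y_j|\le\frac12c_0|p_i||z_i|$.

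Suppose that the point at level $j-1$ is within $C_02^{-(j-1)}$ of $\theta_i$. The next search region contains the nearest net point and lies within $5C_02^{-j}$ of $\theta_i$. So the maximizer is within $C_02^{-j}$ of $\theta_i$. By induction, the final value is $Y_{j_1}=\lambda z_i+e$ with $|\lambda|\ge c_0\beta/2$ and $|e|\le\varepsilon|\lambda|/8$. After rescaling, one of the two outputs is within $\varepsilon$ of $z_i$.

\emph{Length of the list.}
Lemma \ref{kernel} gives $\sum_{\theta\in\Theta_j}|K_j(\theta,\theta_i)|\le C$. At a starting point, either the sum over the samples or $X_{j_0}+X'_{j_0}$ has norm at least $c_0\beta/4$. By (\ref{noise}), the expected number of starting points is at most $C\beta^{-2}(M+8^{j_0}D^2\sigma^2)$. By the choice of $j_0$,
\[ 2^{j_0}\le(D\Lambda/\beta)^C\big(M^{1/s}+\sigma^{2/(s-3)}\big). \]
Young's inequality gives $M^{3/s}\sigma^2\le M+\sigma^{2s/(s-3)}$, and the stated bound follows.

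\subsection{Proof of Proposition \ref{lower}}
The samples are almost surely distinct. So for small $\varepsilon$ the expected length is at least $M/3$ under any mask. We may therefore assume that $\sigma$ is large.

For an integer $J\ge0$, put $K=2^{Js}$ and $\lambda_j=C_1(1+J-j)$. Draw fake samples $z'_1,\dots,z'_K$ independently from the law of the data, and set
\[ r(w)=\sum_{n=1}^K\big(\ell_{>J}(w;z'_n)-\Ex\,\ell_{>J}(w;z)\big)+\sum_{j\le J}\lambda_j\sum_{\iota\in I_j}\xi_\iota\psi_\iota(w). \]
By (\ref{pointwise}), $\Ex\,r(w)^2\le C2^{J(s-3)}$ for every $w$. Take the largest $J$ for which this bound is at most $\sigma^2$. Then $K\ge c\sigma^{2s/(s-3)}$.

The function $G$ is determined by $z_2,\dots,z_M$, the unordered set $\mathcal X=\{z_1,z'_1,\dots,z'_K\}$, and the vector $y(z_1)+\xi$. Here $y(z)=(m_\iota(z)/\lambda_j)_{j\le J,\,\iota\in I_j}$ has norm at most one for large $C_1$. Condition on $z_2,\dots,z_M$ and $\mathcal X$. Then $z_1$ is uniform on $\mathcal X$.

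Suppose that distinct points of $\mathcal X$ are more than $2\varepsilon$ apart, and that the list always has at most $n$ entries. If the attacker received $\xi$ in place of $y(z_1)+\xi$, the list would come within $\varepsilon$ of $z_1$ with probability at most $n/K$. The likelihood ratio of $y(z_1)+\xi$ to $\xi$ has second moment at most $e$. By the Cauchy--Schwarz inequality, the true probability is at most $\sqrt{en/K}$.

A list of expected length $\bar n$ has more than $10\bar n$ entries with probability at most $1/10$. For small $\varepsilon$, the separation of $\mathcal X$ fails with probability at most $1/10$. Truncating the list gives
\[ \tfrac12\le\tfrac15+\sqrt{10e\bar n/K}. \]
Hence $\bar n\ge cK$, which completes the proof.

\end{document}
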